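\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{asn}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Identification via Heteroskedasticity without Linearity:\\ the Large, the Small, and the Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that changes in volatility can identify nonlinear causal effects even when the shocks have unknown distributions and cannot be recovered from the data. Let $n$ observed variables equal an unknown smooth, nonseparable function of $k$ latent shocks, plus an independent disturbance with unknown joint distribution that may contain any number of further shocks. If $n\ge 2k+1$, then for almost every structural function, two regimes identify the distribution of potential outcomes at every value of the heteroskedastic shock. For a single additively separable shock we obtain a sharp order condition that does not rely on genericity. Three regimes identify the whole response function, and so do two regimes with three linearly independent responses. With two regimes and two variables, even the sign of the marginal effect can be unidentified.
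\end{abstract}

\section{Introduction}

When a macroeconomic shock cannot be measured, researchers often identify its effects from changes in its volatility (Sentana and Fiorentini, 2001; Rigobon, 2003; Rigobon and Sack, 2004; Lewbel, 2012). This design asks for very little. Two regimes suffice, and the distribution of the shock need not be known. The other shocks may be arbitrary in number and in distribution, as long as the regime does not affect them. The argument, however, is carried out in a linear model.

Koles\'ar and Plagborg-M{\o}ller (2025), henceforth KPM, ask what survives without linearity, and their verdict is negative. Even if the shock enters through an additively separable function, the usual estimator can put negative weight on marginal effects (their Proposition 5). If the structural function is unrestricted, the data are always consistent with a response that is even in the shock (their Proposition 4). Positive results for nonlinear vector autoregressions assume that all the shocks can be recovered from the observed variables, which gives up a main attraction of the design. Can two regimes identify a nonlinear response when the other shocks are arbitrary in number and distribution?

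This paper shows that they can. We let the shock of interest interact nonparametrically with $k-1$ other shocks. The remaining shocks enter through an additive disturbance, whose components may be arbitrarily dependent and arbitrarily large.

Our first result concerns \emph{large} systems. With $n\ge 2k+1$ observed variables and almost any smooth structural function, two regimes identify the distribution of the disturbance and the distribution of potential outcomes at each value of the shock. If the regime rescales the shock, the shock is determined up to sign and scale, as in the linear theory. In a Markov model the result carries over to all horizons, with unrestricted propagation. The bound $2k+1$ is the number of variables at which a generic smooth function of $k$ shocks becomes one-to-one. Removing a disturbance of unknown distribution requires no variables beyond that.

Our second result concerns \emph{small} systems, in the additively separable model of KPM. Let $K\ge2$ be the number of regimes, and $\ell$ the number of linearly independent marginal effect functions. Every nonlinear response in a smooth nonparametric class is identified if $K+\ell\ge5$. A linear response is also identified, without knowing that it is linear. This leaves one \emph{exception}, $K=\ell=2$. There we construct two observationally equivalent models, with a strictly increasing response in one and a nonmonotone response in the other.

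The results come from using whole distributions in place of covariances. Take a draw of the shocks' impact in regime 1 under the true model, and add an independent draw in regime 0 under an observationally equivalent model. Exchanging the regimes must leave the distribution of the sum unchanged. Hence almost every such sum can be formed in two ways. We show that for a curved structural function this forces the two models to coincide, except in low dimensions.

The analysis has limitations. It concerns identification only. Estimation involves deconvolution and may be imprecise, particularly near a linear model. The impact response must be smooth, although its propagation need not be. We also do not know whether fewer than $2k+1$ variables suffice generically.

\paragraph{Literature.}
Following Hyv\"arinen and Morioka (2016), Morioka, H\"alv\"a and Hyv\"arinen (2021) and Virolainen (2026) identify nonlinear vector autoregressions from changes in the shock distributions. Their models are invertible and their shocks belong to exponential families. Virolainen recovers all $n$ shocks from an auxiliary variable with at least $2n+1$ values. Duffy and Mavroeidis (2026) also study invertible nonlinear systems. Khemakhem et al.\ (2020) allow an additive disturbance, but with known distribution.

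The closest results with a disturbance of unknown distribution are due to Gassiat, Le Corff and Leh\'ericy (2022) and H\"alv\"a et al.\ (2021). They use independence of the disturbance across blocks or dates, light tails of the signal, and a nondegeneracy condition on complex Laplace transforms. For regime models, H\"alv\"a et al.\ obtain that condition by assuming that the regime-specific transforms have no common complex zero, and they exclude signals with a Gaussian component in any direction. We need none of these assumptions, and use the dimension and curvature of the signal in their place. Hu and Schennach (2008), Schennach and Hu (2013) and Zheng et al.\ (2025) rely on measurements that are independent given the latent variables. That fails when the same nuisance shocks move all variables.

Several ingredients are borrowed. Equation \eqref{cross} below is the cross-relation of blind channel identification (Xu et al., 1995). Comparing tangent spaces at two representations of a sum goes back to Lie's work on double translation surfaces (see Little, 1983). Our notion of ``almost every'' and the associated dimension counts follow Sauer, Yorke and Casdagli (1991). Reading a latent variable off a likelihood ratio is familiar in models without noise (e.g., von K\"ugelgen et al., 2023). The new step is the uniqueness of the solution to the cross-relation.

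\paragraph{Outline.}
Section 2 sets up the model. Section 3 treats large systems and dynamic effects. Section 4 gives the order condition for a separable shock, and Section 5 shows that it is sharp. Section 6 concludes. Proofs are in the appendix.

\section{Nonparametric framework}

\subsection{Model}

We observe $Y\in\R^n$ and a regime $D\in\{0,\dots,K-1\}$, where $K\ge2$ and each regime has positive probability. The structural model is
\begin{equation}\label{model}
Y=\psi(S)+V,\qquad S=(X,U)\in\R\times\R^{k-1},\qquad V\indep(S,D).
\end{equation}
Here $X$ is the shock of interest, $U$ contains the shocks that interact with it, and $V$ is the combined effect of all other shocks. The function $\psi$ and all distributions are unknown. In a time series application, everything is conditional on lagged data, so the response may be state dependent.

\begin{asn}\label{a1}
\textup{(i)} The function $\psi$ is continuously differentiable and one-to-one, its Jacobian $\partial\psi$ has rank $k$ everywhere, and $|\psi(s)|\to\infty$ as $|s|\to\infty$.

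\textup{(ii)} Given $D=d$, $S$ has a continuous positive density $f_d$ on $\R^k$. Each level set of $f_1/f_0$ has Lebesgue measure zero.

\textup{(iii)} The characteristic function of $Y$ given $D=0$ is nonzero on a dense set.
\end{asn}

Part (i) does not make the model invertible, since $\psi(S)$ is not observed. Part (ii) is a relevance condition. It holds, for instance, when the regime rescales a normal or Student $t$ shock $X$ and $U$ is independent with a continuous positive density. Part (iii) is the usual requirement for deconvolution. It restricts observables only, and it is automatic if $|Y|$ has an exponential moment.

\subsection{Eliminating the disturbance}

We compare the true model with a \emph{rival}, marked by tildes, that implies the same distribution of $(Y,D)$. Let $\mu_d$ be the distribution of $\psi(S)$ given $D=d$, and let $\nu$ be that of $V$. Observational equivalence means $\mu_d*\nu=\tilde\mu_d*\tilde\nu$ for all $d$, where $*$ denotes convolution. Therefore
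\[
\nu*(\mu_d*\tilde\mu_e-\mu_e*\tilde\mu_d)=\tilde\nu*(\tilde\mu_d*\tilde\mu_e-\tilde\mu_e*\tilde\mu_d)=0 .
\]
By Assumption \ref{a1}(iii), the Fourier transforms of $\nu$ and $\mu_0$ are nonzero on a dense set, so either measure can be cancelled from a convolution. Thus
\begin{equation}\label{cross}
\mu_d*\tilde\mu_e=\mu_e*\tilde\mu_d\qquad\text{for all }d,e,
\end{equation}
and $\tilde\mu_0=\mu_0$ implies $\tilde\nu=\nu$. A constant can always be moved between $\psi$ and $V$. The question is whether \eqref{cross} has any solution other than a translate of the truth.

\section{The large: two regimes and $2k+1$ variables}

In this section $K=2$. We first separate $\psi(S)$ from the disturbance, and then extract causal effects.

\subsection{Identification of the structural function}

To give meaning to ``almost every structural function'', start from any twice continuously differentiable $\psi^\circ\colon\R^k\to\R^n$ with $|\psi^\circ(s)|\to\infty$ as $|s|\to\infty$. Consider the bounded perturbations
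\[
\psi_\theta(s)=\psi^\circ(s)+e^{-|s|^2}P_\theta(s),
\]
where $P_\theta$ is the $\R^n$-valued polynomial of degree at most $4n^4$ with coefficient vector $\theta$. The econometrician knows neither $\psi^\circ$ nor $\theta$, and rivals need not have this form.

\begin{prop}\label{p1}
Let the true model satisfy Assumption \ref{a1} and one of the following conditions:
\begin{enumerate}
\item[(a)] The Jacobians of $\psi$ at any $\max\{4,k+1\}$ distinct points have jointly linearly independent columns.
\item[(b)] $n\ge2k+1$ and $\psi=\psi_\theta$, with $\theta$ outside a Lebesgue null set that depends only on $\psi^\circ$.
\end{enumerate}
Let a rival satisfy Assumption \ref{a1} with $1\le\tilde k\le k$. Then $\tilde k=k$, and there exist $a\in\R^n$ and a $C^1$ diffeomorphism $\chi$ of $\R^k$ such that
\[
\tilde\psi(\chi(s))=\psi(s)+a\quad\text{for all }s,\qquad
(\tilde S,\tilde V,D)\overset{d}{=}(\chi(S),V-a,D).
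\]
\end{prop}

Condition (a) is an explicit rank condition. It holds, for example, if $k=1$ and $\psi(x)=(x,x^2,x^3,x^4)$. Condition (b) says that $2k+1$ variables almost always suffice. Both conditions restrict only the true structural function, and the null set in (b) is the same for all distributions of the shocks and the disturbance.

Some bound on $\tilde k$ is needed, because an additive shock can be counted in either $S$ or $V$. Among models that satisfy (a) or (b), however, $k$ is itself identified: apply the proposition to whichever model has the larger $k$.

The count $2k+1$ also appears in the condition of Anderson and Rubin (1956) for linear factor models. There the components of $V$ must be uncorrelated. Here curvature and one change of regime replace that restriction. Note also that the proposition allows all $k$ components of $S$ to be dependent and to change with the regime.

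\subsection{Causal effects}

Now impose the exclusion restriction used by KPM,
\begin{equation}\label{excl}
(X,D)\indep U .
\end{equation}
The potential outcome at shock value $x$ is $Y(x)=\psi(x,U)+V$. Its mean, when it exists, is the average structural function.

\begin{cor}\label{c1}
In Proposition \ref{p1}, suppose both models satisfy \eqref{excl}. Then there is a $C^1$ diffeomorphism $\tau$ of $\R$ such that the distribution of $(\tilde X,Y,D)$ in the rival equals that of $(\tau(X),Y,D)$ in the true model, and
\[
\tilde Y(\tau(x))\overset{d}{=}Y(x)\qquad\text{for every }x.
\]
Suppose also that in each model $X=\sigma(D)R$, with $\sigma>0$ and $R\indep D$, where $\sigma$ and the distribution of $R$ are unknown. Then $\tau(x)$ is a constant multiple of $x$.
\end{cor}

Once the units of the shock are fixed, the two regimes therefore reveal the same joint distribution of $(X,Y,D)$ as observing the shock would. In particular, they identify every weighted average of marginal effects.

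There is no conflict with Proposition 4 of KPM. Their rival hides the sign of $X$ inside a nuisance shock that interacts with $|X|$, so its structural function is not one-to-one in the interacting shocks. Corollary \ref{c1} shows that noninvertibility caused by additive shocks, however many there are, does not have the same consequence.

\paragraph{Dynamic effects.}
Additivity is needed on impact only. Date the variables in \eqref{model} by $t$, and suppose that a later outcome satisfies
\begin{equation}\label{markov}
Y_{t+h}=G_h(Y_t,D_t,\varepsilon),\qquad \varepsilon\indep(S_t,V_t)\mid D_t,
\end{equation}
where $G_h$ is an unknown measurable function and $\varepsilon$ collects future shocks and regimes. Thus shocks propagate through the observed variables, as in a nonlinear vector autoregression. Kinks, bounds and endogenous switches in $G_h$ are allowed.

\begin{cor}\label{c2}
In Corollary \ref{c1}, suppose both models satisfy \eqref{markov} and imply the same distribution of $(Y_{t+h},Y_t,D_t)$, with $E|Y_{t+h}|<\infty$. Then the average structural function
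\[
\Psi_h(x,d)=E[G_h(Y_t(x),d,\varepsilon)\mid D_t=d]
\]
satisfies $\tilde\Psi_h(\tau(x),d)=\Psi_h(x,d)$ for each $d$ and almost every $x$.
\end{cor}

\section{The small: one separable shock}

Many applications use only two or three variables, and a generic result says nothing about a particular response function. We therefore turn to the model of KPM's Proposition 5,
\begin{equation}\label{sep}
Y=\Psi(X)+V,\qquad V\indep(X,D),
\end{equation}
with $n\ge2$, where we can dispense with genericity.

\begin{asn}\label{a2}
\textup{(i)} The function $\Psi$ is infinitely differentiable, and its first component is $\Psi_1(x)=x$. Each linear combination of the components of $\Psi''$ either vanishes identically or has finitely many zeros.

\textup{(ii)} The densities $f_0,\dots,f_{K-1}$ of $X$ are positive, infinitely differentiable, and linearly independent on every interval.

\textup{(iii)} For each $d$, $\int\big\{|f_d''|+|f_d'|(1+|\Psi''|)+f_d(|\Psi''|^2+|\Psi'''|)\big\}\,dx<\infty$.
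\end{asn}

The normalization in (i) measures the shock by its effect on the first variable, such as a policy rate. That effect may be a nonlinear increasing function of some underlying shock. The rest of (i) excludes endless oscillation and responses that are linear on only part of the line. For $n=2$ it admits every smooth response whose second derivative has finitely many zeros. Part (ii) holds for normal or Student $t$ shocks with distinct scales. Nothing is assumed to be analytic.

Let $\ell$ be the dimension of the span of $\{\Psi'(x):x\in\R\}$. The model is linear exactly when $\ell=1$.

\begin{prop}\label{p2}
Let the true model and a rival both satisfy \eqref{sep}, Assumption \ref{a1}\textup{(iii)} and Assumption \ref{a2}.
\begin{enumerate}
\item[(a)] If $\ell=1$, the rival is linear and has the same slopes.
\item[(b)] If $\ell\ge2$ and $K+\ell\ge5$, there is $a\in\R^n$ such that
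\[
\tilde\Psi(x+a_1)=\Psi(x)+a\quad\text{for all }x,\qquad
(\tilde X,\tilde V,D)\overset{d}{=}(X+a_1,V-a,D).
\]
\end{enumerate}
\end{prop}

So after a normalization of location, three regimes identify the entire response of a single outcome to a policy shock. Two regimes do so if there are two outcomes whose second derivatives are linearly independent.

The proof examines \eqref{cross} at high frequencies. In a given direction, the Fourier transform of $\mu_d$ is dominated by the points where the response has a given slope. To first order, \eqref{cross} says that such points have the same likelihood ratios in the two models. To second order, it says that a difference in curvature must be offset by a difference in densities. That offset cannot work for a third regime, or for a second nonlinear outcome, at the same time.

\section{The exception: two regimes and two variables}

When $K=\ell=2$ the offset can be exact. For $\rho\in\R$, let
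\[
g(x)=\log\cosh 2x-\log\cosh(x-\rho),\qquad \Psi(x)=(x,\;2x+g(x)),
\]
and let the shock have densities
\[
f_0(x)\propto\frac{\cosh^3(x-\rho)}{\cosh^2 2x},\qquad f_1(x)=\frac6{11}\{1+g'(x)^2\}f_0(x).
\]

\begin{prop}\label{p3}
For every $\rho$ this model satisfies Assumption \ref{a2}. The shock has the same mean in both regimes, and its variance is larger by $2/11$ in regime 1. For suitable disturbances, the models with $\rho=0$ and $\rho=-4$ are observationally equivalent and satisfy Assumption \ref{a1}\textup{(iii)}. The marginal effect $\Psi_2'$ is positive everywhere in the first model, and negative on an interval in the second.
\end{prop}

The order condition in Proposition \ref{p2} therefore cannot be weakened. The failure occurs in the textbook design with two regimes and two variables, and both models are smooth and separable. In this design no estimator is guaranteed to recover the sign of the marginal effects.

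\section{Conclusion}

Identification via heteroskedasticity does not require linearity, invertibility, or a parametric family for the shocks. If the shock of interest interacts with a limited number of others, two regimes and enough observed variables identify its nonlinear effects for almost every structural function. For a separable shock, the smallest design is the only one that can fail, and one more regime or one more independent nonlinear response repairs it.

These results do not rehabilitate the linear estimator, to which KPM's critique still applies. They suggest a different estimating equation: if $P_d$ is the distribution of $Y$ in regime $d$, then $P_1*\mu_0=P_0*\mu_1$, whatever the distribution of $V$. How precisely causal effects can be estimated from this equation is an open question.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
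Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium}, vol.~5.

Duffy, J. A. and S. Mavroeidis (2026). Identification in (endogenously) nonlinear SVARs is easier than you think. arXiv:2604.07718.

Gassiat, E., S. Le Corff and L. Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50.

H\"alv\"a, H., S. Le Corff, L. Leh\'ericy, J. So, Y. Zhu, E. Gassiat and A. Hyv\"arinen (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. \emph{NeurIPS}.

H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.

Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76.

Hyv\"arinen, A. and H. Morioka (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. \emph{NeurIPS}.

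Khemakhem, I., D. Kingma, R. Monti and A. Hyv\"arinen (2020). Variational autoencoders and nonlinear ICA: a unifying framework. \emph{AISTATS}.

Koles\'ar, M. and M. Plagborg-M{\o}ller (2025). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. \emph{Journal of Business \& Economic Statistics}. arXiv:2411.10415.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics} 30.

Little, J. B. (1983). Translation manifolds and the converse of Abel's theorem. \emph{Compositio Mathematica} 49.

Morioka, H., H. H\"alv\"a and A. Hyv\"arinen (2021). Independent innovation analysis for nonlinear vector autoregressive process. \emph{AISTATS}.

Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85.

Rigobon, R. and B. Sack (2004). The impact of monetary policy on asset prices. \emph{Journal of Monetary Economics} 51.

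Sauer, T., J. A. Yorke and M. Casdagli (1991). Embedology. \emph{Journal of Statistical Physics} 65.

Schennach, S. M. and Y. Hu (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association} 108.

Sentana, E. and G. Fiorentini (2001). Identification, estimation and testing of conditionally heteroskedastic factor models. \emph{Journal of Econometrics} 102.

Virolainen, S. (2026). A fully nonlinear structural vector autoregressive model identified via independent innovation analysis. arXiv:2608.03486.

von K\"ugelgen, J. et al.\ (2023). Nonparametric identifiability of causal representations from unknown interventions. \emph{NeurIPS}.

Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing} 43.

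Zheng, Y., Y. Liu, J. Yao, Y. Hu and K. Zhang (2025). Nonparametric factor analysis and beyond. \emph{AISTATS}. arXiv:2503.16865.
\par\endgroup

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas}

Let $\psi$ and $\tilde\psi$ satisfy Assumption \ref{a1}(i), with $\tilde k\le k$. Write $T_s$ and $N_t$ for the column spaces of $\partial\psi(s)$ and $\partial\tilde\psi(t)$. Two subspaces \emph{meet} if they share a nonzero vector. Put $m=k+\tilde k$ and
\[
H(s,t)=\psi(s)+\tilde\psi(t).
\]
A \emph{matching} $(A,\iota)$ consists of a $C^1$ diffeomorphism $\iota$ between open subsets of $\R^m$ and a Borel subset $A$ of its domain, such that at each $z\in A$,
\[
\iota(z)\ne z,\qquad H(\iota(z))=H(z),\qquad \partial(H\circ\iota)(z)=\partial H(z),\qquad\operatorname{rank}\partial H(z)=m.
\]
We write $\iota(s,t)=(s',t')$. On $A$ we have $s'\ne s$, since $\tilde\psi$ is one-to-one. Equality of the derivatives on $A$ reads
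\begin{equation}\label{diff}
\partial\psi(s)\,ds-\partial\psi(s')\,ds'=\partial\tilde\psi(t')\,dt'-\partial\tilde\psi(t)\,dt .
\end{equation}
Since $\partial\iota$ is invertible, it also implies $T_{s'}\subset T_s+N_t$.

\begin{lem}\label{l1}
Suppose $\partial H$ has rank $m$ almost everywhere. Let $w$ be continuous and integrable, and suppose that the image of the signed measure $w(z)\,dz$ under $H$ is zero. Then $\{w\neq0\}$ is covered, up to a null set, by the sets $A$ of countably many matchings with $w\cdot(w\circ\iota)<0$ on $A$.
\end{lem}

\begin{proof}
Let $\Omega_\pm$ be the open sets where $\pm w>0$ and $\partial H$ has rank $m$. The positive and negative parts of $w\,dz$ have the same image, so $H(z)\in H(\Omega_-)$ for almost every $z\in\Omega_+$. Cover $\Omega_-$ by countably many open sets $B\subset\Omega_-$ on each of which $\Pi\circ H$ is a diffeomorphism, for some linear $\Pi\colon\R^n\to\R^m$.

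The map $\iota=(\Pi\circ H|_B)^{-1}\circ\Pi\circ H$ is $C^1$ on an open set containing $A=\Omega_+\cap H^{-1}(H(B))$, and $H\circ\iota=H$ on $A$. Two $C^1$ maps that agree on a set have equal derivatives almost everywhere on it. Hence $\partial(H\circ\iota)=\partial H$, and $\partial\iota$ is invertible, almost everywhere on $A$. Restricting to countably many small balls gives matchings. The same argument applies to $\Omega_-$.
\end{proof}

\begin{lem}\label{l2}
Let $n\ge2k+1$ and $L=n^2$. For almost every $\theta$, the function $\psi=\psi_\theta$ satisfies Assumption \ref{a1}\textup{(i)} and the following.
\begin{enumerate}
\item[(G1)] For each subspace $N$ of dimension at most $k+1$, the set of $s$ such that $T_s$ meets $N$ is null.
\item[(G2)] For each subspace $N$ of dimension at most $k$, for almost every $s$ there is no $s'\ne s$ such that $T_{s'}\subset T_s+N$ and $T_{s'}$ meets $T_s$.
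\item[(G3)] There are no vectors $a_i,b_j\in\R^n$ and $2L^2$ distinct points $s_{ij},s'_{ij}$ with $\psi(s_{ij})-\psi(s'_{ij})=b_j-a_i$ for all $1\le i,j\le L$.
\end{enumerate}
\end{lem}

\begin{proof}
We use a counting principle. Let $\mathcal J(v,\theta)$ list values or Jacobians of $\psi_\theta$ at no more than $2L^2$ distinct points. Some points are held fixed, and the coordinates of the others form $v\in\R^e$. Values and gradients at $q$ distinct points can be interpolated by polynomials of degree $2q-1$. So $\mathcal J$ is affine and onto in $\theta$, and it is $C^1$ in $v$.

Let $\mathcal E$ be a finite union of polynomial images of Euclidean spaces of dimension at most $\dim\mathcal J-c$. We call $c$ its codimension. If $c>e$, then for almost every $\theta$ there is no $v$ with $\mathcal J(v,\theta)\in\mathcal E$. Indeed, locally in $v$ the linear part of $\mathcal J$ has a $C^1$ right inverse and a $C^1$ basis for its kernel. The offending $\theta$ are therefore covered by countably many $C^1$ images of sets of dimension at most $\dim\theta-c+e$.

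Equality of the values at two points has codimension $n>2k$. Rank deficiency of one Jacobian has codimension $n-k+1>k$. Since the perturbation is bounded, Assumption \ref{a1}(i) follows. The values in (G3) lie in a subspace of codimension at least $nL^2-2nL>2kL^2$, which proves (G3).

For (G1), fix distinct $s_1,\dots,s_L$, with Jacobians $J_i$. Suppose every $T_{s_i}$ meets the column space of some $B\in\R^{n\times(k+1)}$. Then in each $J_i$ some column is a combination of the other $k-1$ columns and those of $B$. This event has codimension $L(n-2k)-n(k+1)>0$. By Fubini's theorem, for almost every $\theta$ it occurs only for a null set of tuples $(s_1,\dots,s_L)$. (The sets involved are $\sigma$-compact, hence measurable.) A failure of (G1) on a set of positive measure would produce a set of such tuples of positive measure.

For (G2), fix $s_1,\dots,s_L$ and let $s_1',\dots,s_L'$ be free, with all $2L$ points distinct. If each pair $(s_i,s_i')$ has the property in (G2) for the same $N$, their Jacobians satisfy
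\[
J_i'=J_iA_i+BC_i,\qquad B\in\R^{n\times k},\quad A_i,C_i\in\R^{k\times k}.
\]
We can take $C_i$ singular, by setting $C_iu=0$ for a vector $u\ne0$ with $J_i'u\in T_{s_i}$. Singular matrices need $k^2-1$ parameters, so the codimension is
\[
L\{k(n-2k)+1\}-nk>kL.
\]
Hence for almost every $\theta$, the tuples $(s_1,\dots,s_L)$ that admit such partners form a null set $Z$.

Suppose (G2) fails for some $N$ on a non-null set. Choose $s_1,\dots,s_L$ from this set one at a time, each with a partner $s_i'$. By Fubini's theorem we can keep the section of $Z$ at $(s_1,\dots,s_i)$ null for $i<L$, and finish outside $Z$. By (G1) we can also ensure that $T_{s_i}$ meets none of the tangent spaces at the earlier points and their partners. Because $T_{s_i'}$ does meet $T_{s_i}$, both $s_i$ and $s_i'$ are then new points. All $2L$ points are distinct, so the tuple lies in $Z$, a contradiction.
\end{proof}

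\begin{lem}\label{l3}
Suppose $\psi$ satisfies condition \textup{(a)} of Proposition \ref{p1}, or \textup{(G1)--(G3)}. Then $\partial H$ has rank $m$ almost everywhere. For each matching $(A,\iota)$ and almost every $(s,t)\in A$, the point $s'$ is the only point of $\R^k$ whose tangent space equals $N_t$.
\end{lem}

\begin{proof}
Assume (a) and fix $N=N_t$. At most $k$ of the spaces $T_s$ meet $N$, which gives the rank statement. Distinct points have distinct tangent spaces. It therefore suffices to show that at most two points $s$ admit $s'\ne s$ with $N\ne T_{s'}\subset T_s+N$.

For such a pair, counting dimensions gives $\dim N=k$ and $N\subset T_s\oplus T_{s'}$. If $(s_1,s_1')$ and $(s_2,s_2')$ are such pairs with $s_2\notin\{s_1,s_1'\}$, then
\[
N\subset(T_{s_1}\oplus T_{s_1'})\cap(T_{s_2}\oplus T_{s_2'}).
\]
By (a), the right side is $\{0\}$ or $T_{s_2'}$. Both are impossible.

Now assume (G1)--(G3). The rank statement follows from (G1). Let $A$ have positive measure. By (G2) and Fubini's theorem, $T_s$ and $T_{s'}$ do not meet, almost everywhere on $A$. Since $T_{s'}\subset T_s+N_t$, this forces $\tilde k=k$. By \eqref{diff}, $dt=dt'=0$ then implies $ds=0$. So $(t,t')$ are local coordinates near almost every point of $A$.

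Suppose $T_{s'}\ne N_t$ on a subset of $A$ of positive measure. Restricting to one chart, we obtain a set $E$ of pairs $(t,t')$ of positive measure, and $C^1$ functions $s(t,t')$ and $s'(t,t')$, such that on $E$
\[
\psi(s)-\psi(s')=\tilde\psi(t')-\tilde\psi(t),\qquad s\neq s',\qquad T_{s'}\ne N_t .
\]
We claim that on $E$, both $s$ and $s'$ have null level sets in each argument when the other argument is fixed. There are four cases.
\begin{itemize}
\item For fixed $t$, the map $t'\mapsto s$ is a diffeomorphism onto its image, because $(s,t)$ and $(t,t')$ are both coordinates.
\item For fixed $t'$, the map $t\mapsto s'$ is one-to-one, because $(s',t')$ are also coordinates.
\item For fixed $t$, suppose $s'$ is constant on a non-null set of $t'$, and hence of $s$. Take $u\in T_{s'}\setminus N_t$. For all these $s$ we have $u\in T_s+N_t$, so $T_s$ meets $N_t+\R u$. This contradicts (G1).
\item For fixed $t'$, suppose $s$ is constant on a non-null set of $t$. Then $\partial s/\partial t=0$ at some point of that set. There \eqref{diff} gives $N_t\subset T_{s'}$, contradicting $T_{s'}\ne N_t$.
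\end{itemize}

Choose a cube in which $E$ has relative measure above $1-L^{-2}$. By the union bound, the tuples $(t_1,\dots,t_L,t_1',\dots,t_L')$ with all $(t_i,t_j')\in E$ have positive measure. For almost all of them, the $2L^2$ points $s(t_i,t_j')$ and $s'(t_i,t_j')$ are distinct. Indeed, given two points with different indices $(i,j)$, the first depends on an argument that the second does not, and the claim and Fubini's theorem apply. This contradicts (G3).

Thus $T_{s'}=N_t$ almost everywhere on $A$. By (G2) with $N=\{0\}$, only a null set of points share their tangent space with another point. As $\iota$ is a diffeomorphism, $s'$ avoids this set almost everywhere.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

The null set in (b) is that of Lemma \ref{l2}. Let
\[
w(s,t)=f_1(s)\tilde f_0(t)-f_0(s)\tilde f_1(t).
\]
By \eqref{cross}, the image of $w\,ds\,dt$ under $H$ is zero. By Assumption \ref{a1}(ii), $w\ne0$ almost everywhere. Lemmas \ref{l1} and \ref{l3} show that almost every $(s,t)$ belongs to a matching in which $s'$ is the unique point $\pi(t)$ with $T_{\pi(t)}=N_t$. In particular $\tilde k=k$.

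Fix $t$ such that this holds for almost every $s$, and put $a=\tilde\psi(t)-\psi(\pi(t))$. Then $\psi(s)+a$ lies in the range of $\tilde\psi$ for almost every $s$. That range is closed, so the same holds for all $s$. The map $\chi=\tilde\psi^{-1}\circ(\psi+a)$ is $C^1$, one-to-one and proper, with invertible Jacobian. Its range is open and closed, so $\chi$ is a diffeomorphism of $\R^k$.

Replace $\tilde S$ by $\chi^{-1}(\tilde S)$ and $\tilde V$ by $\tilde V+a$, and redefine $w$ accordingly. Now $\tilde\psi=\psi$, and Lemma \ref{l3} says that every matching has $\iota(s,t)=(t,s)$ almost everywhere. Since $H$ is symmetric, the symmetric function $w(s,t)+w(t,s)$ also has image zero under $H$. No matching can reverse its sign on a set of positive measure, so it vanishes by Lemma \ref{l1} and continuity.

Setting $s=t$ gives $\tilde f_d=bf_d$ for a continuous function $b$ that does not depend on $d$. The identity $w(s,t)+w(t,s)=0$ becomes
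\[
\{b(t)-b(s)\}\{f_1(s)f_0(t)-f_0(s)f_1(t)\}=0 .
\]
The second factor is nonzero almost everywhere, so $b$ is constant. It equals one because densities integrate to one. Hence $\tilde\mu_d=\mu_d$, and $\tilde\nu=\nu$ by Section 2.2. \qed

\subsection{Proofs of Corollaries \ref{c1} and \ref{c2}}

Under \eqref{excl}, $f_1/f_0$ is a function $r(x)$ of $x$ alone, and likewise in the rival. Proposition \ref{p1} gives $r(x)=\tilde r(\chi_1(x,u))$. For fixed $x$, the connected set $\chi_1(x,\R^{k-1})$ lies in a level set of $\tilde r$. That level set is null, so the connected set is a single point $\tau(x)$. Since $\chi$ is a diffeomorphism, $\tau$ is $C^1$ and onto, with $\tau'\ne0$.

Equality of the joint distributions now follows from Proposition \ref{p1}. The distribution of $Y(x)$ is a weakly continuous version of that of $Y$ given $X=x$. Hence $\tilde Y(\tau(x))\overset d=Y(x)$ for every $x$.

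In the scale model, put $\lambda=\sigma(1)/\sigma(0)$ and define $\tilde\lambda$ likewise. Neither equals one, by Assumption \ref{a1}(ii). Given $D=0$, the variables $\tau(\lambda X)$ and $\tilde\lambda\tau(X)$ have the same distribution and are monotone in $X$ in the same direction. Thus $\tau(\lambda x)=\tilde\lambda\tau(x)$ for all $x$. Evaluating and differentiating at zero gives $\tau(0)=0$ and $\tilde\lambda=\lambda$. Then $\tau'(\lambda^jx)=\tau'(x)$ for all integers $j$, so $\tau'(x)=\tau'(0)$ by continuity.

For Corollary \ref{c2}, note that $X_t$ is independent of $(U_t,V_t,\varepsilon)$ given $D_t$. Using \eqref{markov}, for almost every $x$,
\[
\Psi_h(x,d)=E[Y_{t+h}\mid X_t=x,D_t=d]=E\big[\,E[Y_{t+h}\mid Y_t,D_t]\;\big|\;X_t=x,D_t=d\,\big].
\]
The inner expectation is the same function in both models, so Corollary \ref{c1} applies. \qed

\subsection{Proof of Proposition \ref{p2}}

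Stack the densities into $F=(f_0,\dots,f_{K-1})$ and the measures into $\mu=(\mu_0,\dots,\mu_{K-1})$. Let $u\wedge v$ be the matrix with entries $u_dv_e-u_ev_d$, and let $\mathcal F$ denote the Fourier transform. Then \eqref{cross} reads $\mathcal F\mu\wedge\mathcal F\tilde\mu=0$. For $c=(c_2,\dots,c_n)$, let $g_c=\sum_{j\ge2}c_j\Psi_j$. We drop the subscript when $c$ is fixed.

\paragraph{Step 1: the slopes overlap.}
We show that for each $c$, either $g$ and $\tilde g$ are linear with the same slope, or both are nonlinear and the ranges of $g'$ and $\tilde g'$ have a common interior point. Apply the linear map $y\mapsto(y_1,\sum_{j\ge2}c_jy_j)$ to \eqref{cross}.

Suppose both functions are linear with different slopes, or both are nonlinear and the ranges have disjoint interiors. Then $x\mapsto g(x)+\tilde g(u-x)$ is strictly monotone for each $u$. So $(x,\tilde x)\mapsto(x+\tilde x,g(x)+\tilde g(\tilde x))$ is one-to-one, and \eqref{cross} gives $F(x)\wedge\tilde F(\tilde x)=0$ for all $x,\tilde x$. This contradicts Assumption \ref{a2}(ii).

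Suppose exactly one is linear, say $\tilde g$, and put $\Delta=g-\tilde g$. Then
\[
\int e^{i\xi x+i\zeta\Delta(x)}F(x)\,dx\;\wedge\;\mathcal F\tilde F(\xi)=0\qquad\text{for all }\xi,\zeta.
\]
Invert the transform in $\zeta$. For each $v$ other than the finitely many critical and limiting values of $\Delta$, the finite sum
\[
Q_v(\xi)=\sum_{\Delta(x)=v}e^{i\xi x}F(x)/|\Delta'(x)|
\]
satisfies $Q_v(\xi)\wedge\mathcal F\tilde F(\xi)=0$. Since $\mathcal F\tilde F\neq0$ near zero, $Q_v\wedge Q_{\bar v}$ vanishes near zero, and hence identically. Its lowest frequency shows that $F$ has the same direction at the smallest roots of $\Delta=v$ and of $\Delta=\bar v$. These roots fill an interval as $v$ varies, because $\Delta$ is strictly monotone far to the left. This again contradicts Assumption \ref{a2}(ii).

This proves part (a). From now on $\ell\ge2$, and either $K\ge3$ or $\ell\ge3$.

\paragraph{Step 2: expansion at high frequencies.}
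The unit tangent $\Psi'/|\Psi'|$ has limits at $\pm\infty$. Otherwise there would be distinct limit points $u$ and $v$ at the same end, and $(u-v)\cdot\Psi'$ would change sign infinitely often, contrary to Assumption \ref{a2}(i).

For a direction $\omega=(-p,c)$, the stationary points of $\omega\cdot\Psi$ are the solutions of $g_c'(x)=p$. Call $\omega$ \emph{regular} if, in both models, it is not orthogonal to either limiting tangent and $\gamma\equiv g_c''$ is nonzero at every stationary point. Regular directions form an open set. Locally on this set, the stationary points are finitely many smooth functions $x_1(\omega)<\dots<x_J(\omega)$, with $\partial x_j/\partial p=1/\gamma(x_j)\ne0$. By stationarity,
\begin{equation}\label{env}
\nabla_\omega\{\omega\cdot\Psi(x_j(\omega))\}=\Psi(x_j(\omega)).
\end{equation}

For regular $\omega$, as $\lambda\to\infty$,
\begin{equation}\label{sp}
\mathcal F\mu(\lambda\omega)=\sum_{j=1}^J\Big(\frac{2\pi}{\lambda|\gamma|}\Big)^{1/2}e^{i\lambda\omega\cdot\Psi+i\pi\sgn(\gamma)/4}
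\Big\{F+\frac{i}{2\lambda}\big[(F'/\gamma)'+\alpha F\big]\Big\}\bigg|_{x_j}+O(\lambda^{-2}),
\end{equation}
where $\alpha=5\gamma'^2/(12\gamma^3)-\gamma''/(4\gamma^2)$ is a scalar. To see this, apply a smooth cutoff around each $x_j$. The localized integrals have the standard stationary phase expansion, which gives the displayed terms with error $O(\lambda^{-5/2})$ (H\"ormander, 1990, Theorem 7.7.5). In the remaining integral $|\omega\cdot\Psi'|$ is bounded away from zero, so two integrations by parts and Assumption \ref{a2}(iii) give $O(\lambda^{-2})$.

\paragraph{Step 3: the first arcs are translates.}
Let $O$ be a small ball of regular directions with $J\ge1$. To \emph{shrink} $O$ is to replace it by some open ball inside it. By shrinking, we can make each of finitely many continuous functions positive, negative or identically zero on $O$.

Let $\kappa$ be a finitely supported signed measure on $\R^n$, and put $\mu^*=\tilde\mu-\kappa*\mu$. Then $\mathcal F\mu\wedge\mathcal F\mu^*=0$. The measure $\mu^*$ is a finite sum of vector densities on translates of the two curves, each parametrized by its first coordinate. It therefore has an expansion of the form \eqref{sp}.

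Regard the stationary points of $\mu^*$ as points of $\R^n$. After shrinking, any two of them either coincide on $O$ or keep a strict lexicographic order. Points that coincide trace the same arc as $p$ varies, so we merge them and add their densities. After shrinking again, each merged density vanishes everywhere or nowhere along its arc, and we discard those that vanish.

Suppose some points survive. Let $\Phi(z)$ be the lexicographically first, where $\Phi$ is its arc, $\Phi_1(z)=z$, and $G$ is its density. Write $x=x_1(\omega)$. We claim that, after shrinking,
\begin{equation}\label{claim}
\Phi(z)=\Psi(x)+a,\qquad G(z)=bF(x),\qquad\text{with $a$ and $b$ constant on }O.
\end{equation}

Multiplying the two expansions gives
\[
0=\lambda^{-1}\Sigma_0(\lambda)+\lambda^{-2}\Sigma_1(\lambda)+O(\lambda^{-5/2}),
\]
where $\Sigma_0$ and $\Sigma_1$ are finite trigonometric sums. Such a sum tends to zero only if it is identically zero, so $\Sigma_0=\Sigma_1=0$.

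Each frequency belongs to a pair of stationary points, one of $\mu$ and one of $\mu^*$. After shrinking, two frequencies agree everywhere or nowhere on $O$. If they agree everywhere, then by \eqref{env} the two pairs have the same sum in $\R^n$. But $\Psi(x)+\Phi(z)$ lexicographically precedes the sum of every other pair. Its coefficients therefore vanish separately:
\begin{equation}\label{two}
F(x)\wedge G(z)=0,\qquad (F'/\gamma)'(x)\wedge G(z)+F(x)\wedge(G'/\gamma^*)'(z)=0,
\end{equation}
where $\gamma^*=\omega\cdot\Phi''$.

The first equation gives $G(z)=bF(x)$ with $b\ne0$, and so $(G_1/G_0)(z)=(f_1/f_0)(x)$. By Assumption \ref{a2}(ii), we can shrink so that $W=f_0f_1'-f_1f_0'\ne0$ at $x$. Then $z$ is a smooth function of $x$ alone, with $z'\neq0$, and $b$ is also a function of $x$ alone. Since $(x,c)$ ranges over an open set and both points are stationary, $\Phi'(z(x))=\Psi'(x)$. Hence $\gamma^*(z)z'=\gamma(x)$, and
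\[
(G'/\gamma^*)'(z)=\frac1{z'}\big((bF)'/\gamma\big)'(x).
\]
The second equation in \eqref{two} becomes
\begin{equation}\label{key}
F\wedge\Big\{(1-z')\Big(F''-\frac{\gamma'}{\gamma}F'\Big)+2\frac{b'}{b}F'\Big\}=0 .
\end{equation}

Suppose $K\ge3$. Smooth functions whose Wronskian vanishes on an interval are linearly dependent on some subinterval. By Assumption \ref{a2}(ii), we can therefore shrink so that $F,F',F''$ are linearly independent. Then \eqref{key} gives $z'=1$ and $b'=0$.

Suppose $\ell\ge3$. The $(0,1)$ entry of \eqref{key} is
\[
(1-z')\Big(\frac{W'}{W}-\frac{g_c'''}{g_c''}\Big)+2\frac{b'}b=0,
\]
in which only $g_c$ depends on $c$. If $z'\ne1$ somewhere, then $g_c'''/g_c''$ is free of $c$ on an open set of $(x,c)$. The functions $g_c''$ are then all proportional on an interval, and by Assumption \ref{a2}(i) on the whole line. That means $\ell\le2$. So again $z'=1$ and $b'=0$.

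In both cases $\Phi(z(x))-\Psi(x)$ has derivative zero, which proves \eqref{claim}.

\paragraph{Step 4: removing arcs one at a time.}
Start from a ball $O$ as in Step 3. Choose $C$ and $\eta>0$ such that on $O$ the stationary points of both models have first coordinates in $[-C,C]$, and $x_j-x_1\ge\eta$ for $j\ge2$.

Begin with $\kappa=0$. Apply Step 3, and replace $\kappa$ by $\kappa+b\delta_a$. This removes the first surviving point. It creates or alters at most $J-1$ others, each with first coordinate larger by at least $\eta$. Repeat until all surviving points have first coordinate above $3C$ throughout the current ball. The process stops, because a point created in generation $q$ has first coordinate at least $-C+q\eta$, and each generation is finite.

Fix a regime $d$, and define a signed measure on $\R$ by
\[
B_\omega=\sum_{j}\sgn(\gamma(x_j))\,f_d(x_j)\,\delta_{x_j}.
\]
Define $\tilde B_\omega$ likewise. If $\kappa_1$ is the first marginal of the final $\kappa$, then $\tilde B_\omega-\kappa_1*B_\omega$ is supported in $(3C,\infty)$ for all $\omega$ in the final ball. For $\omega,\bar\omega$ in that ball, $\tilde B_\omega*B_{\bar\omega}-B_\omega*\tilde B_{\bar\omega}$ is therefore supported in $(2C,\infty)$. It is also supported in $[-2C,2C]$, so
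\begin{equation}\label{B}
\tilde B_\omega*B_{\bar\omega}=B_\omega*\tilde B_{\bar\omega}.
\end{equation}

\paragraph{Step 5: extension to all slopes.}
Let $\beta_\omega(v)=\int e^{-vx}\,dB_\omega(x)$, and define $\tilde\beta_\omega$ likewise. By Step 4, $\tilde\beta\,\partial_p\beta=\beta\,\partial_p\tilde\beta$ on a dense subset of the regular directions with $J\ge1$. By continuity, this holds at all of them.

Now fix $c$ such that $g_c$ is nonlinear and $(0,c)$ is not orthogonal to any limiting tangent, in either model, whose first coordinate is zero. Such $c$ are dense. By Step 1, $\tilde g$ is also nonlinear, so all but finitely many $p$ give regular directions. Let $I$ be the interior of the range of $g'$, and index the measures by $p\in I$.

On a compact interval of regular $p$, the leftmost atom dominates $\beta_p(v)$ for all large $v$, so $\beta_p(v)\ne0$. For these $v$, the ratio $\tilde\beta_p(v)/\beta_p(v)$ is constant in $p$. Thus \eqref{B} holds for any two slopes in the interval.

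To cross the irregular slopes, define for every $p\in I$
\[
B_p=f_d\cdot\frac{d}{dx}\mathbf 1\{g'(x)>p\},
\]
with the derivative taken in the sense of distributions, and likewise $\tilde B_p$. This agrees with the earlier definition. Since $g'$ and $\tilde g'$ have finitely many strictly monotone pieces, both measures are finitely supported, and $B_p\neq0$. The transform
\[
\mathcal FB_p(\xi)=-\int\mathbf 1\{g'(x)>p\}\,\big(f_d(x)e^{i\xi x}\big)'\,dx
\]
is continuous in $p$ by dominated convergence, and so is $\mathcal F\tilde B_p$. Hence \eqref{B} extends to those endpoints of the regular intervals that lie in $I$. Finitely supported measures have no zero divisors under convolution, so we can chain adjacent intervals. We obtain
\begin{equation}\label{Ball}
\tilde B_p*B_{\bar p}=B_p*\tilde B_{\bar p}\qquad\text{for all }p,\bar p\in I.
\end{equation}

\paragraph{Step 6: conclusion.}
By Step 1, $\tilde B_p\ne0$ for some $p\in I$, and then by \eqref{Ball} for all $p\in I$. Compare the leftmost atoms on the two sides of \eqref{Ball}. The leftmost atom of $\tilde B_p$ is that of $B_p$, shifted by some $a_1$ and multiplied by some $b$, and neither depends on $p$. Translate the rival so that $a_1=0$.

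The measures $E_p=\tilde B_p-bB_p$ satisfy $E_p*B_{\bar p}=B_p*E_{\bar p}$. Suppose one of them is nonzero. Then all are, and the leftmost atom of $E_p$ lies a fixed distance $\delta>0$ to the right of that of $B_p$. Choose $x$ so negative that $g''$ and $\tilde g''$ have no zero below $x+\delta+1$, and take $p=g'(x)$. Both $B_p$ and $\tilde B_p$ have their leftmost atom at $x$. By strict monotonicity of $g'$ and $\tilde g'$, neither has an atom at $x+\delta$. This is a contradiction.

So $\tilde B_p=bB_p$ for all $p\in I$. For any $x$ with $g''(x)\ne0$, taking $p=g'(x)$ gives $\tilde g'(x)=g'(x)$ and $\tilde f_d(x)=|b|f_d(x)$. By continuity these hold everywhere, and $|b|=1$. Undoing the translation,
\[
\tilde g_c'(x+a_1)=g_c'(x),\qquad\tilde f_d(x+a_1)=f_d(x).
\]
The shift $a_1$ does not depend on $d$, because the locations of the atoms do not. It does not depend on $c$, because the second equation determines it. As the chosen $c$ are dense, $\tilde\Psi'(x+a_1)=\Psi'(x)$. Integrating gives the claim for $\Psi$, and the claim for $V$ follows from Section 2.2. \qed

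\subsection{Proof of Proposition \ref{p3}}

For complex $t$, let
\[
q_t(x)=e^{-tg(x)}\cosh2x=(\cosh 2x)^{1-t}(\cosh(x-\rho))^t .
\]
Then $f_0\propto q_3$, and differentiating twice gives
\[
q_t''=\{4-3t+t(t-1)g'^2\}\,q_t .
\]
Take $t=3-i\xi_2$, so that $q_t=e^{i\xi_2g}q_3$. This function and its derivatives are $O(e^{-|x|})$. Multiply the last display by $e^{i\xi_1x}$ and integrate by parts twice. If $\varphi_d(\xi)=\int e^{i\xi_1x+i\xi_2g(x)}f_d(x)\,dx$, the result is
\begin{equation}\label{ratio}
\varphi_1(\xi)=\frac6{11}\Big\{1+\frac{3t-4-\xi_1^2}{t(t-1)}\Big\}\varphi_0(\xi).
\end{equation}
At $\xi_2=0$ the multiplier is $1-\xi_1^2/11$. So $f_1$ integrates to one, has the same mean as $f_0$, and has variance larger by $2/11$.

All derivatives of $g$ are bounded. Also $g''(x)=0$ only if $\cosh2x=2\cosh(x-\rho)$, which has finitely many solutions. The ratio $f_1/f_0$ is analytic and nonconstant. Hence Assumption \ref{a2} holds.

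The multiplier in \eqref{ratio} does not depend on $\rho$, and $\Psi$ is a fixed linear transformation of $(x,g(x))$. So \eqref{cross} holds for any two values of $\rho$. Give the first model the disturbance distribution $\nu=\tilde\mu_0$, and the second $\tilde\nu=\mu_0$. Then $\mu_d*\nu=\tilde\mu_d*\tilde\nu$ for $d=0,1$. Assumption \ref{a1}(iii) holds because $|Y|$ has an exponential moment.

Finally, $\Psi_2'(x)=2+2\tanh2x-\tanh(x-\rho)$. For $\rho=0$ this is positive, since $|2\tanh2x-\tanh x|<2$. For $\rho=-4$, its value at $x=-2$ is $2-2\tanh4-\tanh2<0$. \qed

\end{document}
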